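# Convergence of Networked Anti-Coordination Games: Spectral Bounds and Random Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked anti-coordination game, an agent takes action 1 when enough of the agents it observes took action 0. Qiu et al. (AAAI 2023) proved that on a connected, undirected, unweighted graph with $n$ vertices and $m$ edges, the synchronous best-response dynamics reaches an equilibrium or a 2-cycle in $O(m)$ steps. We strengthen this bound to $O(\lambda m+\sqrt m)$, where $\lambda\le 1$ is the second singular value of the normalized observation matrix. The new bound holds for all thresholds and initial profiles, whether or not agents observe themselves. We construct sparse and dense expanders on which it is tight up to a factor $O(\log^2 n)$. If the thresholds are independent and uniform, we prove for every such graph that the synchronous convergence time from the worst initial profile has expectation $O(m^{3/4}n^{1/4})$. Finally, for agents who do not observe themselves, we refine the bounds for sequential convergence and for finding an equilibrium in terms of the least eigenvalue.

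## 1 Introduction

Anti-coordination games describe agents who gain by differing from their neighbors, such as firms choosing products or drivers choosing routes. With two actions, a best response is a threshold rule. Qiu, Chen, Marathe, Ravi, Rosenkrantz, Stearns and Vullikanti [18] studied these games in two decision modes. In the *self essential* (**SE**) mode an agent counts its own previous action, and in the *self non-essential* (**SN**) mode it does not. Their convergence theorem says that synchronous updates, in either mode, reach a pure Nash equilibrium (NE) or a 2-cycle within $O(m)$ steps. Their simulations, which used uniformly random thresholds, converged far sooner, and they proposed tightening the bound.

As a function of $m$ alone, the bound cannot be improved by more than a polylogarithmic factor [7]. We therefore ask what a slow game must look like. We show that a synchronous convergence time of order $m$, on graphs of growing average degree, requires both a weakly expanding graph and atypical thresholds.

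**Main Contributions**

- **Convergence for all thresholds.** Our main result (Theorem 5.4) is the bound $O(\lambda m+\sqrt m)$ for synchronous games in both modes. It has the same hypotheses as the theorem of [18] and implies it. On $G(n,p)$ with $p\ge 2\ln n/n$ it gives $O(\sqrt{mn})$ with high probability, simultaneously for all thresholds and initial profiles.
- **Tightness.** From any connected $d$-regular graph with normalized second singular value at most $\gamma\in[24/d,1]$, we build a synchronous game of comparable size and degree with $\lambda\le2\gamma$ and convergence time $\Omega(\gamma m/\log^2(\gamma d))$ (Theorem 5.7).
- **Convergence on all graphs.** For independent uniform thresholds, the expected synchronous convergence time is $O(m^{3/4}n^{1/4})$, even if the initial profile is chosen after the thresholds (Theorem 5.10).
- **Finding an NE.** In the SN mode we refine the bounds of [18] for sequential updates and for computing an NE (Theorem 4.3).

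| Problem | Qiu et al. [18] | This paper |
|---|---|---|
| Synchronous convergence, SE or SN | $O(m)$ | $O(\lambda m+\sqrt m)$ |
| The same, uniform random thresholds | $O(m)$ | $O(m^{3/4}n^{1/4})$ in expectation |
| Sequential convergence, SN | $O(m)$ | $O(\nu m+\Delta\log(3/\nu))$ |
| Time to find an NE, SN | $O(m^2)$ | $O(\Delta(\nu m+n\log(3/\nu)))$ |

**Table 1.** Comparison of results. Here $\Delta$ is the maximum degree and $-\nu$ is the least normalized eigenvalue. Each new convergence bound is $O(m)$ on every graph.

## 2 Related Work

**Limiting behavior.** Goles and Olivos [9] proved that synchronous symmetric threshold systems have period at most two. The potential we use is a form of the energy of Goles, Fogelman-Soulié and Pellegrin [8]. For coordination games, Adam, Dahleh and Ozdaglar [1] view the dynamics as alternating between the sides of a bipartite double cover, and we adopt this view. They obtain linear bounds for trees and even cycles and report one for complete graphs. For majority dynamics, Kaaser, Mallmann-Trenn and Natale [12] improve the $O(m)$ bound on graphs with many twin vertices.

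**Lower bounds.** Frischknecht, Keller and Wattenhofer [7] show that synchronous majority dynamics on $k$ vertices can last $\Omega(k^2/\log^2k)$ steps. We use this result as a black box. Papp and Wattenhofer [17] prove almost quadratic bounds for minority processes.

**Eigenvalues and random thresholds.** Zehmakan [20] proves fast consensus on regular expanders when agents share one threshold and the initial density is sufficiently far from it. We make neither assumption. The convexity argument in Section 4 follows earlier uses of an extreme eigenvalue for maximum cuts [16] and network games [4]. That uniform thresholds give a linear response on average is familiar from [10, 13].

**Near-critical values.** The usual proof divides the range of a potential by its least decrease. That range can be of order $m$ even on a complete graph. We instead count the potential values at which the dynamics can be slow. This is a discrete analogue of Yomdin's quantitative Sard theorem [19], although we use no result from that theory. We know of no earlier spectral bound that covers all thresholds and all initial profiles.

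## 3 Preliminaries and Problem Definition

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges, maximum degree $\Delta$ and adjacency matrix $A$. The *observation matrix* is $M=A$ in the SN mode and $M=A+I$ in the SE mode. Let $d_v$ be its row sums, $D=\operatorname{diag}(d_v)$, and $\mu=\sum_vd_v$. Then $2m\le\mu\le4m$.

**Update rules.** Each vertex has an integer threshold $\tau_v\ge0$. Replacing $\tau_v$ by $\min\{\tau_v,d_v+1\}$ changes nothing, so we may assume $\tau_v\le d_v+1$. In a *synchronous* game the configurations $C_t\in\{0,1\}^V$ satisfy
$$C_{t+1}(v)=1\iff \big(M(\mathbf 1-C_t)\big)_v\ge\tau_v .$$
In a *sequential* game, one step applies this rule to every vertex once, in a given order, using current states. An NE is a fixed point. Both schemes have the same fixed points.

**Definition 3.1 (Convergence).** The *convergence time* $T$ is the least $t$ with $C_{t+2}=C_t$ for a synchronous system, and the least $t$ with $C_{t+1}=C_t$ for a sequential SN game.

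**Spectral parameters.** For $f,g\in\mathbb R^V$ put
$$\langle f,g\rangle=\frac1\mu\sum_vd_vf_vg_v,\qquad \|f\|^2=\langle f,f\rangle,\qquad \bar f=\langle f,\mathbf 1\rangle .$$
The matrix $P=D^{-1}M$ is self-adjoint for this inner product and fixes $\mathbf 1$. Let its eigenvalues be $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$, and set
$$\lambda=\max\{|\lambda_2|,|\lambda_n|\},\qquad \nu=-\lambda_n .$$
Equivalently, $\lambda$ is the second singular value of $D^{-1/2}MD^{-1/2}$. Splitting off the constant components of $f$ and $g$ gives the mixing inequality (cf. [2])
$$|\langle f,Pg\rangle-\bar f\,\bar g|\le\lambda\|f\|\,\|g\| .\tag{1}$$

## 4 Equilibrium Finding

This section concerns the SN mode, where an NE can be found by running the sequential dynamics.

**The potential.** Let $y=\mathbf 1-C$ and
$$Q(y)=\tfrac12y^{\top}Ay-\sum_v(\tau_v-\tfrac12)y_v .$$
The *gain* $g_v$ is the decrease of $Q$ when $v$ alone switches. It equals $\pm((Ay)_v-\tau_v+\frac12)$, so $\frac12\le|g_v|\le d_v+\frac12$. An updating vertex switches exactly when its gain is positive. Write $g_v^+=\max\{g_v,0\}$ and
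$$\Gamma(y)=Q(y)-\min Q-\nu m .$$

Every $f$ satisfies $f^\top Af\ge-\nu f^\top Df$. Take $f=e_v-\frac{\Delta}{2m}\mathbf 1$, where $d_v=\Delta$. Then $f^\top Af=-\Delta^2/(2m)$ and $f^\top Df\le\Delta$, so
$$\nu\ge\Delta/(2m)\ge 1/n.\tag{2}$$

**Lemma 4.1.** *Every $y\in\{0,1\}^V$ satisfies $\Gamma(y)\le\sum_vg_v^+\le3m$.*

*Proof.* Let $y^*$ minimize $Q$ over $\{0,1\}^V$, and let $f=y^*-y$. Expanding $Q$ gives
$$Q(y)-Q(y^*)=\sum_{v:f_v\ne0}g_v-\tfrac12f^\top Af\le\sum_vg_v^++\nu m .$$
Also $\sum_vg_v^+\le2m+n/2\le3m$. ∎

**Decrease of potential.**

**Lemma 4.2.** *A sequential step from $y$ lowers $Q$ by at least $\Gamma(y)/(2\Delta+1)$.*

*Proof.* Let $\delta$ be the decrease and $W$ the set of vertices that switch, so $|W|\le2\delta$. Let $g'_v$ be the gain of $v$ when its turn comes. Then $\sum_v(g'_v)^+=\delta$, and $|g_v-g'_v|$ is at most the number of neighbors of $v$ in $W$. Hence $\sum_vg_v^+\le\delta+\Delta|W|\le(2\Delta+1)\delta$. Now apply Lemma 4.1. ∎

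**Theorem 4.3.** *In the SN mode, for all thresholds, initial profiles and update orders, the sequential dynamics has*
$$T\le4\nu m+\lceil(2\Delta+1)\ln(3/\nu)\rceil .$$
*An NE of an SN game can be found in time $O(\Delta(\nu m+n\log(3/\nu)))$.*

*Proof.* By the two lemmas, $\Gamma\le\nu m$ after $\lceil(2\Delta+1)\ln(3/\nu)\rceil$ steps. At that point $Q-\min Q\le2\nu m$, which allows at most $4\nu m$ further switches.

For the algorithm, repeatedly switch a vertex of largest positive gain. By Lemma 4.1 this gain is at least $\Gamma/n$. The same argument bounds the number of switches by $\lceil n\ln(3/\nu)\rceil+4\nu m$. If vertices are kept in $O(\Delta)$ buckets by gain, initialization takes $O(m)$ time and each switch takes $O(\Delta)$. ∎

**Remark.** By (2), this bound on $T$ is $O(\nu m\log(3/\nu))$. It is always $O(m)$, and it is $o(m)$ when $\nu\to0$.

## 5 Convergence

From now on the game is synchronous, in either mode.

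### 5.1 Convergence of synchronous games

**The potential.** Put $a_v=(\tau_v-\frac12)/d_v$ and $b=\mathbf 1-a$. For a pair $w=(x,y)$ of vectors in $\{0,1\}^V$ define
$$\mathcal P(w)=\langle a,x\rangle+\langle b,y\rangle-\langle x,Py\rangle .$$
Let $Z_t=C_t$ for even $t$ and $Z_t=\mathbf 1-C_t$ for odd $t$. By the update rule, $Z_{t+1}$ is the indicator of $PZ_t>a$ for odd $t$, and of $PZ_t>b$ for even $t$.

Let $w_t$ be the pair formed by $Z_t$ and $Z_{t+1}$, with the even-indexed vector first. The passage from $w_t$ to $w_{t+1}$ replaces $Z_t$ by the unique vector that minimizes $\mathcal P$ against $Z_{t+1}$.

Let $\delta_t=\mathcal P(w_t)-\mathcal P(w_{t+1})$. A vertex with $Z_t(v)\ne Z_{t+2}(v)$ contributes between $\frac12$ and $d_v+\frac12$ to $\mu\delta_t$, and the other vertices contribute nothing. Thus $T$ is finite, and
$$\frac1{2\mu}\le\delta_t\le\frac32\qquad(0\le t<T).\tag{3}$$

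Call a pair *$\delta$-stable* if no replacement of one of its two vectors by another $0/1$ vector lowers $\mathcal P$ by more than $\delta$. Since $Z_{t+1}$ is optimal against $Z_t$, the pair $w_t$ is $\delta_t$-stable.

**Stable pairs.** Fix $\delta>0$ and let
$$\varepsilon=\max\{4\lambda,\sqrt{8\delta}\}.$$
For pairs $w=(x,y)$ and $w'=(x',y')$ write
$$f=x'-x,\qquad g=y'-y,\qquad H(w,w')=\|f\|^2+\|g\|^2 .$$
The quantity $H$ is a weighted Hamming distance. It satisfies the triangle inequality and is at most 2.

**Lemma 5.1.** *If $w$ and $w'$ are $\delta$-stable, then*
$$|\mathcal P(w)-\mathcal P(w')|\le2\delta+\bar f\,\bar g+\tfrac\lambda2H(w,w').$$

*Proof.* Stability of $w$, followed by expansion, gives
$$2\mathcal P(w)-2\delta\le\mathcal P(x',y)+\mathcal P(x,y')=\mathcal P(w)+\mathcal P(w')+\langle f,Pg\rangle .$$
The same holds with $w$ and $w'$ exchanged. Apply (1) and $\|f\|\|g\|\le H/2$. ∎

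The next lemma is the main step. If two stable pairs are separated in both means, then their Hamming distance is comparable to that separation.

**Lemma 5.2.** *Let $w$ and $w'$ be $\delta$-stable, with $|\bar f|\ge\varepsilon$ and $|\bar g|\ge\varepsilon$. Then $\bar f$ and $\bar g$ have the same sign, and $H(w,w')\le3|\bar f+\bar g|$.*

*Proof.* Let $f^*$ equal $f$ on $\{v:f_v\bar g<0\}$ and vanish elsewhere. Let $g^*$ equal $g$ on $\{v:g_v\bar f<0\}$ and vanish elsewhere. Put $\alpha=\|f^*\|^2$, $\beta=\|g^*\|^2$ and $H=H(w,w')$.

Both $x+f^*$ and $x'-f^*$ are $0/1$ vectors. Stability of $w$ and of $w'$ therefore gives
$$\langle f^*,a-Py\rangle\ge-\delta,\qquad-\langle f^*,a-Py'\rangle\ge-\delta .$$
Adding these and using (1), we obtain
$$-2\delta\le\langle f^*,Pg\rangle\le-\alpha|\bar g|+\lambda\|f\|\|g\| .$$
Hence $\varepsilon\alpha\le2\delta+\lambda H/2$. The same bound holds for $\varepsilon\beta$ by symmetry. By the choice of $\varepsilon$,
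$$2(\alpha+\beta)\le\frac{8\delta}\varepsilon+\frac{2\lambda}\varepsilon H\le\varepsilon+\frac H2 .$$

Let $\sigma$ be the sign of $\bar f\bar g$. The entries of $f$ and $g$ lie in $\{0,\pm1\}$, so
$$\|f\|^2=\sigma|\bar f|+2\alpha,\qquad \|g\|^2=\sigma|\bar g|+2\beta .$$
It follows that
$$H/2\le\sigma(|\bar f|+|\bar g|)+\varepsilon .$$
Since $|\bar f|+|\bar g|\ge2\varepsilon$, the right side would be negative if $\sigma=-1$. So $\sigma=1$, and $H\le3(|\bar f|+|\bar g|)$. ∎

**Lemma 5.3.** *A family of $\delta$-stable pairs whose potentials differ pairwise by at least $\delta/2$ has at most $9+112\lambda/\delta+83/\sqrt\delta$ members.*

*Proof.* List all $\delta$-stable pairs $w=(x,y)$ in nondecreasing order of $S(w)=\bar x+\bar y\in[0,2]$. Let $\ell_1$ be the first pair. Given $\ell_i$, let $\ell_{i+1}$ be the first later pair whose two means each differ from the corresponding mean of $\ell_i$ by at least $\varepsilon$. Suppose this process ends with $\ell_L$.

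By Lemma 5.2 and the order of the list, both means increase by at least $\varepsilon$ from $\ell_i$ to $\ell_{i+1}$. Hence $L\le1+1/\varepsilon$. Put $S_i=S(\ell_i)$ and $S_{L+1}=2$. Cut the list into $L$ blocks, where block $i$ begins at $\ell_i$.

Let $w$ lie in block $i$, and let $p,q$ be its two means minus those of $\ell_i$. Then
$$0\le p+q\le S_{i+1}-S_i,\qquad\min\{|p|,|q|\}<\varepsilon .$$
These inequalities imply $p,q>-\varepsilon$. They also imply
$$pq\le\varepsilon(S_{i+1}-S_i),$$
because if $pq>0$ then $p$ and $q$ are both positive and the smaller is below $\varepsilon$.

If $i\ge3$, both $w$ and $\ell_i$ exceed $\ell_{i-2}$ by at least $\varepsilon$ in each mean. Lemma 5.2 then gives
$$H(w,\ell_i)\le H(w,\ell_{i-2})+H(\ell_{i-2},\ell_i)\le H_i:=6(S_{i+1}-S_{i-2}).$$
For $i\le2$ we use $H(w,\ell_i)\le H_i:=2$. Telescoping gives $\sum_iH_i\le4+36=40$.

By Lemma 5.1, every potential in block $i$ lies within distance
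$$r_i=2\delta+\varepsilon(S_{i+1}-S_i)+\lambda H_i/2$$
of $\mathcal P(\ell_i)$. These radii satisfy
$$\sum_ir_i\le2\delta L+2\varepsilon+20\lambda\le2\delta L+7\varepsilon .$$
Block $i$ contains at most $1+4r_i/\delta$ members of the family. The size of the family is therefore at most
$$9L+\frac{28\varepsilon}\delta\le9+\frac9\varepsilon+\frac{28\varepsilon}\delta .$$
The lemma follows from $\sqrt{8\delta}\le\varepsilon\le4\lambda+\sqrt{8\delta}$. ∎

**Counting the steps.** We now group the steps by how much they lower the potential.

**Theorem 5.4 (Main theorem).** *For every synchronous anti-coordination game on a connected graph, in the SE or SN mode, and for every initial profile,*
$$T\le224\,\lambda\mu+340\sqrt\mu=O(\lambda m+\sqrt m).$$

*Proof.* For each integer $j\ge0$, let $\delta=2^j/\mu$ and consider the class of times $t<T$ with $\delta/2\le\delta_t<\delta$. By (3), these classes cover all $t<T$, and a nonempty class has $\delta\le3$.

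The pairs $w_t$ in one class are $\delta$-stable. If $t<t'$ both lie in the class, then
$$\mathcal P(w_t)-\mathcal P(w_{t'})\ge\delta_t\ge\delta/2 .$$
By Lemma 5.3 and the inequality $9\le16/\sqrt\delta$, the class has at most $112\lambda/\delta+99/\sqrt\delta$ members. Therefore
$$T\le\sum_{j\ge0}\Big(112\,\lambda\mu\,2^{-j}+99\sqrt\mu\,2^{-j/2}\Big)\le224\lambda\mu+340\sqrt\mu .\qquad∎$$

**Remark.** The proof never uses the relation $b=\mathbf 1-a$. Taking $b=a$ and $Z_t=C_t$ gives the same bound for coordination games.

**Corollary 5.5.** *Let $p\ge2\ln n/n$. With probability $1-o(1)$, the graph $G(n,p)$ has the following property. For all thresholds and initial profiles, both synchronous games and the sequential SN game converge in $O(\sqrt{mn})$ steps.*

*Proof.* Put $d=np$. With probability $1-o(1)$ the graph is connected, all its degrees are $\Theta(d)$ [3], and $\nu\le\lambda=O(d^{-1/2})$ in the SN mode [11].

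Passing to the SE mode multiplies the normalized matrix on both sides by a diagonal contraction and adds a diagonal matrix of norm $O(1/d)$. So $\lambda=O(d^{-1/2})$ in that mode too.

Now apply Theorems 5.4 and 4.3. By (2), the additive term in Theorem 4.3 is $O(d\log n)=O(n\sqrt d)$. ∎

### 5.2 Tightness of the spectral bound

The term $\sqrt m$ is necessary. Take $K_n$ with $n$ even, in the SE mode, so that $\lambda=0$. Assign the $n$ thresholds $\{1,\dots,n+1\}\setminus\{n/2+1\}$ and start from all ones. The number of zeros runs through $0,n,1,n-1,\dots,n/2$, so $T\ge n$.

To treat the term $\lambda m$, we run small slow systems one after another and hide them inside an expander.

A *monotone system* consists of a symmetric $0/1$ matrix $B$, with diagonal ones allowed, and integer thresholds $\theta_v$. It evolves by
$$y_{t+1}(v)=1\iff(By_t)_v\ge\theta_v ,$$
and its period is at most two [9]. If $r_v$ is the row sum at $v$, we may assume $0\le\theta_v\le r_v+1$.

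Let $F(k)\ge1$ be the largest convergence time of a monotone system on $k$ vertices. Majority dynamics, with tied vertices keeping their state, is a monotone system: put a loop at each vertex of even degree. Thus [7] gives
$$F(k)=\Omega(k^2/\log^2k).\tag{4}$$

**Lemma 5.6.** *For $k,q\ge1$ there is a monotone system with $(q+1)(4k+2)$ vertices and row sums at most $3k+2$ whose convergence time, from some initial state, is at least $qF(k)$.*

*Proof.* Write $F=F(k)$, and take a system and initial state attaining it. Add a disjoint copy with thresholds $r_v+1-\theta_v$ and the complementary initial state. The two copies remain complementary.

Call their union $U$ and its trajectory $c_0,c_1,\dots$. Its row sums are at most $k$, and its thresholds lie in $[0,k+1]$. Each $c_t$ has exactly $k$ ones, and $c_0,\dots,c_F$ are distinct.

*Construction.* Take copies $U_0,\dots,U_q$ of $U$. For each $j$ add a *gate*, made of two sets $X_j,Y_j$ of $k+1$ vertices. Each set is a clique with loops.

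- Join all of $X_j$ to the vertices of $U_j$ that are 0 in $c_0$. If $j\ge1$, also join it to the vertices of $U_{j-1}$ that are 1 in $c_F$. Its thresholds are $k$.
- Join all of $Y_j$ to the vertices of $U_j$ that are 1 in $c_0$. If $j\ge1$, also join it to the vertices of $U_{j-1}$ that are 0 in $c_F$. Its thresholds are $2k+2$.
- Raise the threshold of $v\in U_j$ by $k+1$ for each of the sets $X_j,Y_{j+1}$ to which it is joined.

The size and row sums are as claimed. Gate $j$ is *open* if $X_j$ is all ones and $Y_j$ is all zeros, and *shut* in the opposite state. Conditions on the nonexistent gate $q+1$ are ignored. Initially every $U_j$ is in state $c_0$, gate 0 is open, and all other gates are shut.

*Dynamics.* Four facts determine the opening times.

1. An open gate stays open. Each vertex of $X_j$ sees at least $k+1$ ones, and each vertex of $Y_j$ sees at most $2k$.
2. If gates $j$ and $j+1$ are shut, the next state of $U_j$ is $c_0$. A vertex that is 0 in $c_0$ would need more than $k$ ones from $U_j$. A vertex that is 1 in $c_0$ receives $k+1$ uncompensated ones from $Y_j$.
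3. If gate $j$ is open and gate $j+1$ is shut, the gate inputs exactly cancel the threshold increases. So $U_j$ evolves as $U$ does.
4. Suppose gate $j\ge1$ is shut, $U_j$ is in state $c_0$, and $U_{j-1}$ is in state $c_t$ with $t\le F$. Let $z$ count the vertices that are 1 in $c_t$ and 0 in $c_F$. Vertices of $X_j$ see $k-z$ ones, and vertices of $Y_j$ see $2k+1+z$. So the gate opens if $t=F$ and stays shut otherwise.

By induction, gate $j$ is first open at time $j(F+1)$. The configurations at times $q(F+1)-2$ and $q(F+1)$ therefore differ. Hence the convergence time is at least $q(F+1)-1\ge qF$. ∎

**Theorem 5.7.** *Let $R$ be a connected $d$-regular graph on $N$ vertices whose adjacency matrix $A_R$ has second singular value at most $\gamma d$, where $24/d\le\gamma\le1$. Put $k=\lfloor\gamma d/12\rfloor$. There is a connected graph with $4N$ vertices and $6Nd\le m\le10Nd$ edges, together with thresholds and an initial profile, such that the synchronous game in either mode has*
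$$\lambda\le2\gamma\qquad\text{and}\qquad T\ge\frac{NF(k)}{15k}=\Omega\!\left(\frac{\gamma m}{\log^2(\gamma d)}\right).$$

*Proof.* We have $k\ge2$ and $4k+2\le5k<N/2$. Apply Lemma 5.6 with
$$q=\lfloor N/(4k+2)\rfloor-1\ge N/(15k).$$
Pad the resulting system $(B,\theta)$ with isolated constant vertices, and identify its vertex set with that of $R$. Its row sums satisfy $r_v\le3k+2\le\gamma d/3$.

*The graph.* Replace each $v$ by two *positive* and two *negative* copies. Add edges of two kinds.

- Whenever $B_{uv}=1$, including $u=v$, join each positive copy of $u$ to each negative copy of $v$.
- Whenever $uv$ is an edge of $R$ with $B_{uv}=0$, join all four copies of $u$ to all four copies of $v$.

Let $n_v$ count the neighbors of $v$ in $R$ of the second kind, so $d-r_v\le n_v\le d$. The new graph is simple, and its degrees $2r_v+4n_v$ lie in $[3d,5d]$. It is connected, because the copies of any $v$ have a common neighbor and every edge of $R$ yields an edge.

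*The dynamics.* Give positive copies the threshold $2\theta_v+2n_v$, and negative copies the threshold $2(r_v+1-\theta_v)+2n_v$. Encode a state $y$ by putting $y_v$ on the positive copies of $v$ and $1-y_v$ on the negative ones.

A positive copy then has $2(By)_v+2n_v$ neighbors in state 0, and a negative copy has $2(r_v-(By)_v)+2n_v$. These counts and the thresholds are all even, so counting a vertex's own state changes no decision. In both modes the next configuration thus encodes the successor of $y$. Hence $T\ge qF(k)$, and (4) gives the asymptotic form.

*The spectrum.* Let $J$ be the $4\times4$ all-ones matrix. The symmetric matrix $M-A_R\otimes J$ has absolute row sums at most $2\gamma d/3+1\le\gamma d$, so its norm is at most $\gamma d$. The second singular value of $M$ is therefore at most $4\gamma d+\gamma d$. Dividing by the least row sum of $M$, which is at least $3d$, gives $\lambda\le2\gamma$. ∎

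**Remark.** Taking $R=K_N$ gives dense examples for every $\gamma\in[24/(N-1),1]$. For any sufficiently large fixed $d$, random $d$-regular graphs allow $\gamma=3/\sqrt d$ [6] and give sparse examples. In all cases Theorem 5.4 gives $T=O(\gamma m)$, so the gap is at most a factor $O(\log^2(\gamma d))$.

### 5.3 Convergence under random thresholds

We now obtain an improvement that needs no expansion. Let $\tau_v$ be independent and uniform on $\{1,\dots,d_v\}$. In both modes this is the distribution used for the convergence experiments in [18].

**The potential.** Put $s_t=\mathbf 1-2C_t$, $h_t=Ps_t$ and $u=2a-\mathbf 1$. The update rule becomes $s_{t+1}=\operatorname{sign}(u-h_t)$. Define
$$U_t=\langle s_t,Ps_{t+1}\rangle-\langle u,s_t+s_{t+1}\rangle .$$
Then
$$U_t-U_{t+1}=\langle s_{t+2}-s_t,u-h_{t+1}\rangle=4\delta_t .$$
So $U_t$ falls by at least $2/\mu$ per step before time $T$ and is constant afterwards.

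Let $\Phi(h)=\langle\mathbf 1,|u-h|\rangle$, with functions applied coordinatewise. Let $\varphi(r)$ be the mean distance from $r$ to a uniform point of $[-1,1]$. Then $\varphi(r)\le(1+r^2)/2$, with equality for $|r|\le1$. Define the *discrepancy* of the thresholds by
$$\kappa=\max_{y\in[-2,2]^V}\big|\Phi(Py)-\langle\mathbf 1,\varphi(Py)\rangle\big| .$$
It does not depend on the initial profile.

**Lemma 5.8.** *For any fixed thresholds, any initial profile and any $\eta\in(0,1]$,*
$$T\le\mu\,(4\kappa/\eta+\eta/2)+\sqrt\mu+1 .$$

*Proof.* For $t\ge1$, the update rule gives $\langle u-h_{t-1},s_t\rangle=\Phi(h_{t-1})$. Using this at times $t$ and $t+1$, we get
$$U_t=-\Phi(h_t)-\Phi(h_{t-1})-\langle h_{t-1},s_t\rangle .\tag{5}$$
Each $\Phi(h_t)$ is within $\kappa$ of $(1+\|h_t\|^2)/2$.

To estimate the last term of (5), let $h=h_{t-1}$ and $\zeta=\pm\eta$. Since $\Phi((1+\zeta)h)\ge\langle u-(1+\zeta)h,s_t\rangle$, we have
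$$-\zeta\langle h,s_t\rangle\le\Phi((1+\zeta)h)-\Phi(h)\le2\kappa+(\zeta+\zeta^2/2)\|h\|^2 .$$
Using both signs of $\zeta$ and $\|h\|\le1$ yields
$$\big|\langle h,s_t\rangle+\|h\|^2\big|\le2\kappa/\eta+\eta/2 .$$

Put $e=4\kappa/\eta+\eta/2$. Substituting into (5) gives
$$\Big|U_t+1-\tfrac12\big(\|h_{t-1}\|^2-\|h_t\|^2\big)\Big|\le e .$$
The norms telescope, so for every $j\ge1$,
$$\Big|1+\frac1j\sum_{t=1}^jU_t\Big|\le e+\frac1{2j}.$$

Since $U_t$ is nonincreasing, $U_j\le-1+e+1/(2j)$. Letting $j\to\infty$ in the same estimate gives $U_T\ge-1-e$. Each step between $j$ and $T$ lowers $U_t$ by at least $2/\mu$, so
$$T\le j+\mu e+\mu/(4j).$$
Take $j=\lceil\sqrt\mu/2\rceil$. ∎

**The discrepancy of random thresholds.** We use two standard inequalities, in which the $\xi_v$ are independent uniform signs.

- *Symmetrization* [5, Chapter 11]. For independent bounded random functions $f_v$,
$$\mathbb E\sup_y\Big|\sum_v\big(f_v(y)-\mathbb Ef_v(y)\big)\Big|\le2\,\mathbb E\sup_y\Big|\sum_v\xi_vf_v(y)\Big| .$$
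- *Contraction* [15, Theorem 4.12]. If each $\psi_v$ is 1-Lipschitz with $\psi_v(0)=0$, and $K\subset\mathbb R^V$ is bounded, then
$$\mathbb E\sup_{z\in K}\Big|\sum_v\xi_v\psi_v(z_v)\Big|\le2\,\mathbb E\sup_{z\in K}\Big|\sum_v\xi_vz_v\Big| .$$

Put $\rho=\frac1\mu\sum_v\sqrt{d_v}\le1$.

**Lemma 5.9.** *For independent uniform thresholds, $\mathbb E\kappa\le11\rho$.*

*Proof.* Divide $[-1,1]$ into $d_v$ equal intervals. Then $u_v$ is the midpoint of a uniformly chosen interval, so $\mathbb E|u_v-r|$ is within $1/d_v$ of $\varphi(r)$. Hence $\mathbb E\Phi(Py)$ is within $n/\mu\le\rho$ of $\langle\mathbf 1,\varphi(Py)\rangle$, for every $y$.

Next write
$$\mu\Phi(Py)=\sum_v\Big(d_v|u_v|+\psi_v\big((My)_v\big)\Big),\qquad\psi_v(r)=|d_vu_v-r|-d_v|u_v| .$$
Symmetrize, and condition on $u$. We bound the two resulting sums separately.

Let $\xi'_v=\xi_v|u_v|$. Coordinate $v$ of each of $M\xi$ and $M\xi'$ has second moment at most $d_v$. Both vectors therefore have expected unweighted $\ell_1$-norm at most $\mu\rho$. For the first sum,
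$$\mathbb E\Big|\sum_v\xi_vd_v|u_v|\Big|=\mathbb E|\mathbf 1^\top M\xi'|\le\mu\rho .$$
By contraction, the expected supremum of the second sum is at most
$$2\,\mathbb E\sup_{y\in[-2,2]^V}|\xi^\top My|\le4\mu\rho .$$
Altogether $\mathbb E\kappa\le\rho+2(\rho+4\rho)=11\rho$. ∎

**Theorem 5.10.** *Fix any connected graph and either mode. If the thresholds $\tau_v$ are independent and uniform on $\{1,\dots,d_v\}$, then the synchronous dynamics satisfies*
$$\mathbb E\Big[\max_{C_0}T\Big]\le47\Big(\mu\sum_v\sqrt{d_v}\Big)^{1/2}=O\big(m^{3/4}n^{1/4}\big).$$

*Proof.* Apply Lemma 5.8 with $\eta=\sqrt\rho$, and then Lemma 5.9. The expectation is at most $44.5\,\mu\sqrt\rho+\sqrt\mu+1\le47\mu\sqrt\rho$. By the Cauchy–Schwarz inequality, $\sum_v\sqrt{d_v}\le\sqrt{n\mu}$. ∎

## 6 Conclusions and Future Work

For synchronous anti-coordination games, the $O(m)$ convergence bound can be replaced by $O(\lambda m+\sqrt m)$ with no additional hypothesis. This is tight up to a squared logarithm on the expanders of Theorem 5.7. Uniform random thresholds give an expected bound of $o(m)$ on all connected graphs of growing average degree.

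We have not shown that Corollary 5.5 or Theorem 5.10 is tight. In particular, the slow expanders of Theorem 5.7 are built for the purpose and are not typical random graphs. It would also be interesting to know whether inequalities of Kurdyka–Łojasiewicz type [14], which play a role like that of Lemma 5.3 for gradient flows, have analogues on graphs with several large eigenvalues.
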